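# Adam-Type Algorithms with Markovian Data: The Exact Complexity of Non-Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of Adam-type algorithms rests mostly on unbiased gradients, an assumption that fails when the data come from a Markov chain. We determine, up to absolute constants, how many Markovian samples are needed to find an $\varepsilon$-stationary point of a smooth non-convex function. With smooth sample losses, mixing time $\tau$ and one gradient per sample, the answer is $\Theta(\varepsilon^{-4}+\tau\varepsilon^{-3})$. The mixing time therefore need not multiply the leading term. Unmodified Adam succeeds with $O(\tau\varepsilon^{-4})$ samples for every second-moment factor $\beta_2$, and Adam with a randomized gradient estimator attains the optimum. The lower bound holds for all randomized algorithms. For independent data, it shows that one gradient per sample requires $\Omega(\varepsilon^{-4})$ samples even when the noise is additive, and that several gradients per sample require $\Omega(\varepsilon^{-3})$ samples even when every sample loss is smooth. This answers two questions of Arjevani et al.

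## 1. Introduction

Neural networks are trained by solving non-convex problems of the form

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_{\xi\sim\pi}[F(x,\xi)].$$

Stochastic gradient descent (SGD), Adam [1] and NAdam [2] read a stream of samples and evaluate one gradient on each. Jiang et al. [3] placed these methods in a single framework, UAdam, and proved convergence without restricting $\beta_2$. Their proof needs conditionally unbiased gradients, and they name the biased case as the next problem.

A basic source of bias is dependence in the data. In reinforcement learning, time series and random-walk training on networks, the samples form a Markov chain, and the iterate is correlated with the next sample. If the chain mixes in $\tau$ steps, the known guarantees for SGD require about $\tau$ times as many samples as in the independent case.

This raises two questions. Does Adam still converge, and what is the best that any algorithm can do? For smooth sample losses and one gradient per sample, the second question was left open in [4] even for independent data.

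We answer both. Let $\Delta$ be the initial gap, $\sigma$ the noise bound, and $L$ and $\bar L$ the smoothness constants of $f$ and of the sample losses. With $K$ gradients per sample, the optimal number of samples is of order

$$N_K^\star=\mathbf 1_{\{K=1\}}\frac{\Delta L\sigma^2}{\varepsilon^4}+\tau\min\left\{\frac{\Delta L\sigma^2}{\varepsilon^4},\frac{\Delta\bar L\sigma}{\varepsilon^3}\right\}+\frac{\tau\sigma^2}{\varepsilon^2}.\tag{1}$$

### 1.1 Related work

Adam can diverge [5], but it converges when $\beta_2$ is large [6], or when the momentum factor is large and the learning rates are bounded [3, 7]. The complexity $\varepsilon^{-4}$ is known under weak assumptions for unbiased gradients [8, 9]. Biased or Markovian gradients have been treated for variants such as AMSGrad [10, 11], and An and Huo [12] prove limit theorems for adaptive optimizers on dependent data.

For non-convex problems with Markovian data, Dorfman and Levy [13], Even [14] and Beznosikov et al. [15] obtain $\tilde O(\tau\varepsilon^{-4})$. Lower bounds proportional to $\tau$ are known for convex problems [15, 16]. In strongly convex zeroth-order optimization, Prokhorov et al. [17] found that the mixing time adds to the dimension instead of multiplying it, an effect related to the one in (1).

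Building on Carmon et al. [18], Arjevani et al. [4] proved lower bounds for independent samples: $\Omega(\varepsilon^{-4})$ under bounded variance, and $\Omega(\varepsilon^{-3})$ under mean-squared smoothness. The latter is attained with two gradients per sample [19, 20]. They asked whether one gradient per sample suffices. They also asked whether their bounds survive almost sure smoothness or almost surely bounded noise. Drori and Shamir [21] proved $\Omega(\varepsilon^{-4})$ for SGD-type methods. Bounded noise without sample smoothness is treated in a preprint of Jin [22], and we claim no novelty for that case ($\tau=1$, $\bar L=\infty$).

**Table 1.** Dependence of the sample complexity on $\tau$ and $\varepsilon$.

| Result | Data | Sample losses | $K$ | Samples |
|---|---|---|---|---|
| Lower bound [4] | independent | unrestricted | any | $\Omega(\varepsilon^{-4})$ |
| Lower bound [4] | independent | mean-squared smooth | any | $\Omega(\varepsilon^{-3})$ |
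| SGD [14] | Markov | smooth | 1 | $\tilde O(\tau\varepsilon^{-4})$ |
| Random batches [15] | Markov | unrestricted | 1 | $\tilde O(\tau\varepsilon^{-4})$ |
| **Adam (Theorem 4.1)** | Markov | smooth | 1 | $O(\tau\varepsilon^{-4})$ |
| **Optimum (Theorem 4.3)** | Markov | smooth | 1 | $\Theta(\varepsilon^{-4}+\tau\varepsilon^{-3})$ |
| **Optimum (Theorem 4.3)** | Markov | smooth | $\ge2$ | $\Theta(\tau\varepsilon^{-3})$ |
| **Optimum (Theorem 4.3)** | Markov | unrestricted | any | $\Theta(\tau\varepsilon^{-4})$ |

### 1.2 Contributions

- We prove the lower bound (1) for all randomized algorithms, even if they see exact function values. The hard function reveals each new direction only after the previous one has been estimated to constant correlation. Additive Gaussian noise then suffices to slow every algorithm down.
- We prove that UAdam attains (1) when its gradients are formed by randomly pairing consecutive samples along a dyadic tree of past iterates.
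- We prove that unmodified Adam and NAdam converge on Markovian data for every $\beta_2$, without bounded gradients or logarithmic factors. For a wide range of tunings, we show that they must pay the factor $\tau$.

Section 2 fixes the model and Section 3 describes the algorithms. Section 4 contains the lemmas and theorems, and Section 5 concludes. The lower bound specific to Adam is in Appendix A.

## 2. Preliminaries

**Notations.** The norm is Euclidean for vectors and spectral for matrices. Products of vectors are coordinatewise, and $\|v\|_\eta^2=\sum_i\eta_iv_i^2$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 2.1.** The function $f$ is $L$-smooth and $f(x_1)-\inf f\le\Delta$.

**Assumption 2.2.** The sequence $(\xi_t)_{t\ge0}$ is a Markov chain with kernel $P$, stationary law $\pi$ and arbitrary initial law. For an integer $\tau\ge1$, $\sup_z\|P^\tau(z,\cdot)-\pi\|_{TV}\le1/4$.

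**Assumption 2.3.** The noise $e(x,z)=\nabla F(x,z)-\nabla f(x)$ has $\pi$-mean zero and norm at most $\sigma$. Each $F(\cdot,z)$ is $\bar L$-smooth, where $L\le\bar L\le\infty$.

A *$K$-query algorithm* is a measurable, possibly randomized procedure that knows $\Delta,L,\bar L,\sigma,\tau$. At time $t=1,\dots,N$ it chooses up to $K$ points adaptively and receives $\nabla F(x,\xi_t)$ at each. It has no other access to the samples. At the end it outputs a point $\hat x$.

Let $N_K$ be the least $N$ such that, in every dimension, some $K$-query algorithm achieves $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ on all problems satisfying Assumptions 2.1–2.3. Throughout,

$$0<\varepsilon\le c_0\min\{\sigma,\sqrt{\Delta L}\},\qquad q=\max\left\{1,\frac{L\sigma}{\bar L\varepsilon}\right\},$$

where $c_0\le1$ is a small absolute constant. The middle term of (1) equals $\tau\Delta L\sigma^2/(q\varepsilon^4)$.

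**Remark 2.1.** By submultiplicativity, $\|P^k(z,\cdot)-\pi\|_{TV}\le2^{-\lfloor k/\tau\rfloor}$. So if a vector-valued function $h$ has $\pi$-mean zero and norm at most $H$, then from any initial law

$$\sum_{k\ge0}\sup_z\|P^kh(z)\|\le4\tau H,\qquad \mathbb E\Big\|\sum_{i=1}^Bh(\xi_i)\Big\|^2\le8\tau BH^2.\tag{2}$$

The second bound follows from the first by expanding the square and conditioning each cross term on the earlier sample.

## 3. Adam-type algorithms for dependent data

### 3.1 Unified momentum and adaptive learning rate

Given gradient estimates $g_t$, UAdam [3] starts from $m_0=0$ and runs

$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad \bar m_t=(1-\tilde\lambda)m_t+\tilde\lambda g_t,\qquad x_{t+1}=x_t-\eta_t\bar m_t.\tag{3}$$

Here $\beta\in[0,1)$ and $\tilde\lambda=(1-\beta)\lambda$. We take $\lambda\in[0,1]$, which includes Adam ($\lambda=0$) and NAdam ($\lambda=1$). The vector $\eta_t$ is a function of $g_1,\dots,g_t$. We call the method *plain* when $g_t=\nabla F(x_t,\xi_t)$.

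**Assumption 3.1.** There are $\eta_u>0$, $\kappa\ge1$ and $\beta_2\in[0,1)$ such that

$$\frac{\eta_u\sigma}{\kappa w_t}\le\eta_{t,i}\le\eta_u,\qquad\text{where } w_0=\sigma,\quad w_t^2=\beta_2w_{t-1}^2+(1-\beta_2)(\sigma^2+\|g_t\|^2).$$

**Remark 3.1.** Adam uses $v_0=0$, $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$ and $\eta_t=\eta/(\sqrt{v_t}+\nu)$ with $\nu>0$. As in [3], we omit bias correction. Since $w_t^2=\sigma^2+\sum_iv_{t,i}$, the Cauchy–Schwarz inequality gives Assumption 3.1 for every $\beta_2$, with $\eta_u=\eta/\nu$ and $\kappa=\sqrt{1+\sigma^2/\nu^2}$. Since $w_t\ge\sigma$, the assumption also covers every rule with $\eta_l\le\eta_{t,i}\le\eta_u$, which is the class studied in [3], with $\kappa=\eta_u/\eta_l$.

### 3.2 Paired differences

To estimate $\nabla f(x)-\nabla f(x')$ with $K=1$, take two consecutive samples. Toss a fair coin to decide which is evaluated at $x$ and which at $x'$, and subtract the gradient at $x'$ from the gradient at $x$. Let $\mathrm{Diff}_B(x,x')$ be the average over $B$ consecutive pairs, with independent coins.

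The coins decorrelate the part of the noise that is common to $x$ and $x'$. Only the remainder, of size $O(\bar L\|x-x'\|)$, is affected by slow mixing.

For $K\ge2$, let $\mathrm{Diff}_B(x,x')$ be the average of $\nabla F(x,\xi)-\nabla F(x',\xi)$ over $B$ consecutive samples.

### 3.3 Anchored UAdam

**Algorithm 1 (Anchored UAdam).** Given a depth $J\ge0$ and batch sizes $B_0,\dots,B_J$, repeat for $t=1,\dots,T$:

1. Let $j$, the *level* of $t$, be the largest integer in $[0,J]$ such that $2^j$ divides $t-1$.
2. If $j=J$, let $g_t$ be the average of $\nabla F(x_t,\xi)$ over the next $B_J$ samples.
3. If $j<J$, put $t'=t-2^j$ and $g_t=g_{t'}+\mathrm{Diff}_{B_j}(x_t,x_{t'})$.
4. Apply (3).

**Remark 3.2.** Recursive differences and nested reference points come from variance reduction [19, 20]. Binary trees of gradient differences were used in private optimization [23]. Randomizing within pairs is a classical device of experimental design. Here the tree keeps the noise introduced by the coins from accumulating.

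## 4. Main results

The upper bounds establish

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|\le\varepsilon,\tag{4}$$

so that a uniformly chosen iterate is a valid output.

### 4.1 Technical lemmas

For a sequence $(a_t)$, write $(\mathcal Aa)_t=(1-\beta)\sum_{s=1}^t\beta^{t-s}a_s$. The operator $\mathcal A$ does not increase the $\ell_2$ norm. Put

$$e_t=g_t-\nabla f(x_t),\quad \bar e_t=\tilde\lambda e_t+(1-\tilde\lambda)(\mathcal Ae)_t,\quad D=\mathbb E\sum_{t=1}^T\|x_{t+1}-x_t\|^2,\quad\delta^2=\frac{\varepsilon^2}{48\kappa}.$$

For both algorithms the iterates are bounded on a finite horizon, so $D<\infty$. The first lemma makes no use of unbiasedness.

**Lemma 4.1.** Let Assumptions 2.1 and 3.1 hold. Suppose that, for some $\Lambda\ge L/(1-\beta)$,

$$\mathbb E\sum_t\|\bar e_t\|^2\le T\delta^2+\Lambda^2D,\qquad \mathbb E\sum_t\|e_t\|^2\le T\sigma^2+\Lambda^2D.$$

If $\eta_u=1/(4\Lambda)$ and $T\ge224\kappa\Lambda\Delta/\varepsilon^2$, then (4) holds.

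*Proof.* Write $\nabla_t=\nabla f(x_t)$. Unrolling (3) gives

$$\bar m_t-\nabla_t=\bar e_t-(1-\tilde\lambda)\Big(\beta^t\nabla_1+\sum_{s=2}^t\beta^{t-s+1}(\nabla_s-\nabla_{s-1})\Big).$$

By $\|\nabla_1\|^2\le2L\Delta$ and Young's convolution inequality,

$$\mathbb E\sum_t\|\bar m_t-\nabla_t\|^2\le3T\delta^2+6\Lambda\Delta+6\Lambda^2D.\tag{5}$$

Smoothness gives

$$2f(x_{t+1})-2f(x_t)\le-\|\nabla_t\|_{\eta_t}^2-\|\bar m_t\|_{\eta_t}^2+\|\bar m_t-\nabla_t\|_{\eta_t}^2+L\|x_{t+1}-x_t\|^2,$$

and $\|\bar m_t\|_{\eta_t}^2\ge4\Lambda\|x_{t+1}-x_t\|^2$. Sum over $t$, insert (5) and multiply by $4\Lambda$. With $Y=\mathbb E\sum_t\|\nabla_t\|^2/w_t$, this yields

$$\frac\sigma\kappa Y+6\Lambda^2D\le14\Lambda\Delta+3T\delta^2\le\frac{T\varepsilon^2}{8\kappa}.\tag{6}$$

It remains to remove the weights. Since $w_t\ge\sqrt{\beta_2}\,w_{t-1}$,

$$(1-\beta_2)\frac{\sigma^2+\|g_t\|^2}{w_t}\ge w_t-\sqrt{\beta_2}\,w_{t-1}.$$

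Summing and using $w_T\ge w_0$ gives $\sum_tw_t\le2\sum_t(\sigma^2+\|g_t\|^2)/w_t$. By $w_t\ge\sigma\ge\varepsilon$ and (6),

$$\mathbb E\sum_tw_t\le2T\sigma+\frac4\sigma(T\sigma^2+\Lambda^2D)+4Y\le8T\sigma.$$

The Cauchy–Schwarz inequality now gives $\mathbb E\sum_t\|\nabla_t\|\le\sqrt{8T\sigma Y}\le T\varepsilon$. ∎

**Lemma 4.2.** Let Assumptions 2.1–2.3 hold with $\bar L<\infty$. If $(1-\beta)\tau\le1$ and $T\ge\tau$, then plain UAdam satisfies, for an absolute constant $C_1\ge1$,

$$\mathbb E\sum_t\|\bar e_t\|^2\le C_1T(1-\beta)\tau\sigma^2+C_1\tau^2\bar L^2D.$$

*Proof.* We use the Poisson equation, as is standard in stochastic approximation [24]. Let $H(x,\cdot)=\sum_{k\ge0}P^ke(x,\cdot)$, so that $e=H-PH$. By (2), both $H$ and $PH$ are bounded by $4\tau\sigma$ and are $8\tau\bar L$-Lipschitz in $x$. Define

$$h_t=PH(x_{t+1},\xi_t),\qquad U_t=H(x_t,\xi_t)-h_{t-1},\qquad r_t=h_t-PH(x_t,\xi_t).$$

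Then $e_t=U_t+(h_{t-1}-h_t)+r_t$. The $U_t$ are martingale differences, and $\|r_t\|\le8\tau\bar L\|x_{t+1}-x_t\|$.

We have $\mathbb E\|U_t\|^2=\mathbb E\|H(x_t,\xi_t)\|^2-\mathbb E\|h_{t-1}\|^2$. Since $H(x_t,\xi_t)-h_t=e_t-r_t$,

$$\|H(x_t,\xi_t)\|^2-\|h_t\|^2\le8\tau\sigma(\sigma+\|r_t\|)\le12\tau\sigma^2+4\tau\|r_t\|^2.$$

Orthogonality and telescoping therefore give

$$\mathbb E\sum_t\|(\mathcal AU)_t\|^2\le(1-\beta)\,\mathbb E\sum_t\|U_t\|^2\le(1-\beta)\Big(16\tau^2\sigma^2+12T\tau\sigma^2+4\tau\,\mathbb E\sum_t\|r_t\|^2\Big).$$

By summation by parts, applying $\mathcal A$ to $(h_{t-1}-h_t)$ gives terms of norm at most $8(1-\beta)\tau\sigma$. Finally, $\sum_t\|(\mathcal Ar)_t\|^2\le\sum_t\|r_t\|^2$ and $\|\tilde\lambda e_t\|\le(1-\beta)\sigma$. Adding these four contributions proves the claim. ∎

**Lemma 4.3.** Let Assumptions 2.1–2.3 hold. In Algorithm 1 take $J=\lfloor\log_2q\rfloor$ and, for a large absolute constant $C_2$,

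$$B_J=\Big\lceil\frac{C_2\tau\sigma^2}{\delta^2}\Big\rceil,\qquad B_j=\Big\lceil C_2\Big(\mathbf 1_{\{K=1\}}2^{j/2}\frac{\sigma^2}{\delta^2}+\tau\frac{\bar L^2}{L^2}2^{(3j+J)/2}\Big)\Big\rceil\quad(j<J).$$

Then $\mathbb E\sum_t\|\bar e_t\|^2\le\mathbb E\sum_t\|e_t\|^2\le T\delta^2+L^2D$.

*Proof.* Let $\zeta_t$ be the error of the average or difference computed in iteration $t$, and condition on all earlier iterations. At level $J$, (2) gives $\mathbb E\|\zeta_t\|^2\le8\tau\sigma^2/B_J$.

At level $j<J$, put $h=e(x_t,\cdot)-e(x_{t'},\cdot)$. This function has $\pi$-mean zero and norm at most $2\bar L\|x_t-x_{t'}\|$. Suppose that $K=1$, and condition also on the chain. The errors of the pairs are then independent and bounded by $2\sigma$. The error of a pair $(z,z')$ has mean $(h(z)+h(z'))/2$. If $K\ge2$, then $\zeta_t$ is simply an average of $h$. In both cases (2) gives

$$\mathbb E\|\zeta_t\|^2\le\frac{4\sigma^2\mathbf 1_{\{K=1\}}+32\tau\bar L^2\,\mathbb E\|x_t-x_{t'}\|^2}{B_j}.$$

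The index $t'$ has a higher level than $t$. Hence $e_t$ is a sum of errors $\zeta_s$, with at most one from each level. An index $s$ of level $j<J$ contributes only to $t\in[s,s+2^j)$. Moreover,

$$\|x_s-x_{s-2^j}\|^2\le2^j\sum_{i=s-2^j}^{s-1}\|x_{i+1}-x_i\|^2,$$

and these ranges of $i$ are disjoint for distinct $s$ of level $j$. Minkowski's inequality over the levels gives

$$\Big(\mathbb E\sum_t\|e_t\|^2\Big)^{1/2}\le\sqrt{\frac{8T\tau\sigma^2}{B_J}}+\sum_{j<J}\sqrt{\frac{4T\sigma^2\mathbf 1_{\{K=1\}}+32\tau\bar L^24^jD}{B_j}}.$$

The right side is at most

$$\frac{C}{\sqrt{C_2}}\Big(\delta\sqrt T\sum_{j\ge0}2^{-j/4}+L\sqrt D\sum_{j<J}2^{(j-J)/4}\Big).$$

Both series are bounded, which proves the second inequality for large $C_2$. The first holds because $\mathcal A$ does not increase the $\ell_2$ norm. ∎

We next construct the hard function. A chain of hidden random directions is the method of [4, 18]. The new ingredient is a gate that closes when the query has a large component outside the directions found so far.

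Let $\psi(0)=0$ and $\psi'(a)=\min\{1,2\max\{a,0\}\}$. Fix a $C^\infty$ function $\theta:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,1/2]$ and equals $1$ on $[2/3,\infty)$. For integers $M\ge1$ and $d_0\ge2$, we use orthonormal vectors $u_1,\dots,u_M$ in one of two layouts.

- **Layout I.** The space is $\mathbb R^{d_0+M}$. Both $R_k$ and $Q_k$ denote the projection onto $\{u_1,\dots,u_{k-1}\}^\perp$, and $b=b_0M^{-3/2}$.
- **Layout II.** The space consists of $M$ blocks of dimension $d_0$. The vector $u_k$ lies in block $k$, $R_k$ projects onto that block, $Q_k=R_k+\dots+R_M$, and $b=b_0$.

With $a_0=1$, define

$$y_k=\langle u_k,x\rangle,\qquad a_k=y_k-b(\|R_kx\|-y_k),\qquad\omega_k=\theta(a_{k-1})\,\theta(1-\|Q_kx\|),$$

$$f(x)=\frac12\|x\|^2-\sum_{k=1}^M\big(\psi(a_k)+\gamma\,\omega_ky_k\big).\tag{7}$$

**Lemma 4.4.** There is an absolute constant $C_0\ge1$ such that, with $\gamma=1/(10C_0)$ and $b_0=\gamma/20$, the following hold in both layouts.

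(a) At each $x$, at most one $\omega_k$ is nonzero. For $v$ in the range of $Q_k$, the gradient and Hessian of $\omega_k\langle v,x\rangle$ have norm at most $C_0\|v\|$, and they vanish where $\omega_k=0$.

(b) The function $f$ is $2$-smooth and $f(0)-\inf f\le M$.

(c) If $\|\nabla f(x)\|<\gamma/2$, then $\|R_Mx-u_M\|<1/4$.

*Proof.* For every $b\le1/2$ and $R_kx\ne0$,

$$a_k\le y_k\le\|R_kx\|,\qquad\nabla a_k=u_k-b\Big(\frac{R_kx}{\|R_kx\|}-u_k\Big),\qquad\|\nabla^2a_k\|\le\frac b{\|R_kx\|}.\tag{8}$$

(a) If $\omega_k\ne0$, then $\|Q_kx\|<1/2$. For $j\ge k$ this gives $a_j\le y_j<1/2$, so $\omega_{j+1}=0$. By (8), the first two derivatives of $a_{k-1}$ are bounded where $a_{k-1}\ge1/2$. Thus the first two derivatives of $\omega_k$ are bounded, uniformly in $b\le1/2$. They vanish where $\omega_k=0$, and $|\langle v,x\rangle|\le\|v\|/2$ elsewhere. This defines $C_0$.

(b) Since $\psi'(a_k)\le2\|R_kx\|$, the gradient of $\psi(a_k)$ is continuous, and it is locally Lipschitz off the subspace $R_kx=0$. By (8), its derivative is almost everywhere $\psi''(a_k)u_ku_k^\top+E_k$, where $E_k=R_kE_kR_k$ and $\|E_k\|\le14b$. In either layout $\|\sum_kE_k\|\le14b_0$. As $0\le\psi''\le2$, the smoothness constant of $f$ is at most $1+14b_0+\gamma C_0\le2$. Also $f(0)=0$ and

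$$f\ge\sum_k\big(y_k^2/2-|y_k|\big)-\gamma/2\ge-M.$$

(c) Let $\varrho$ be the distance from $x$ to the set of cube vertices $\sum_{k\in I}u_k$, $I\subseteq\{1,\dots,M\}$. Put $V=x-\sum_k\psi'(y_k)u_k$. The number $y-\psi'(y)$ has absolute value $\mathrm{dist}(y,\{0,1\})$, and it is nonpositive for $y\le1$. In particular $\|V\|=\varrho$.

Let $s_k=\nabla[\psi(a_k)]-\psi'(y_k)u_k$. This vector lies in the range of $R_k$ and vanishes if $y_k\le0$. If $y_k>0$, put $p_k=\|R_kx-y_ku_k\|$. Then $\|R_kx\|-y_k\le p_k$, and

$$\|s_k\|\le2|a_k-y_k|+2b\,\big\|R_kx-\|R_kx\|u_k\big\|\le6bp_k.$$

In Layout I, $p_k\le\|x\|\le\varrho+\sqrt M$. In Layout II, the $s_k$ are orthogonal and $\sum_kp_k^2\le\varrho^2$. In both layouts,

$$\nabla f=V-\sum_ks_k-\gamma\nabla\sum_k\omega_ky_k,\qquad\Big\|\sum_ks_k\Big\|\le6b_0(1+\varrho)=0.3\gamma(1+\varrho).$$

If $\varrho\ge1/4$, then $\|\nabla f\|\ge\varrho-0.03(1+\varrho)-0.1>\gamma$.

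If $\varrho<1/4$, let $k$ be the largest index in the nearest vertex, with $k=0$ for the origin. When $k\ge1$ we have $\|R_kx-u_k\|<1/4$, and so $a_k>3/4-b/2>2/3$. Suppose that $k<M$. Then $\|Q_{k+1}x\|<1/4$, so $\omega_{k+1}=1$ near $x$, and

$$\langle\nabla f,u_{k+1}\rangle\le0+0.3\gamma\cdot\tfrac54-\gamma<-\gamma/2.$$

Thus $\|\nabla f\|<\gamma/2$ forces $\varrho<1/4$ and $k=M$. ∎

**Lemma 4.5.** Let $u$ be uniform on the unit sphere of a space of dimension at least $d_0$, and let $\rho\in(0,1)$. An observer, whose own randomness is independent of $u$, adaptively makes measurements of two kinds:

- at most $n$ *exact* ones, in which it chooses a vector $v$ in that space and learns $\langle u,v\rangle$;
- at most $r\le\rho^2S^2/144$ *noisy* ones, in which it learns $\mu+\zeta$. Here $\mu$ is a function of $u$ and the past with $\|\mu\|\le3$, and $\zeta$ is a fresh Gaussian vector with covariance $(S^2/d_0)I$.

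Then the probability that some chosen $v$ satisfies $|\langle u,v\rangle|>\rho\|v\|$ is at most $5^{n/2}e^{-\rho^2d_0/32}$.

*Proof.* We may assume $n\le d_0$, since otherwise the bound exceeds $1$. Let $\mathbb P_0$ be the law of the experiment with every $\mu$ replaced by $0$.

Orthonormalize the chosen vectors as they arrive, and pad the list to length $n$. Under $\mathbb P_0$, given the past, the unmeasured part of $u$ is uniform on a sphere in the orthogonal complement. So the $n$ measured coordinates have the same joint law as $n$ fixed coordinates of $u$.

The event in question forces these coordinates to have norm greater than $\rho$. The unit sphere of $\mathbb R^n$ has a $1/2$-net of size at most $5^n$. The standard cap bound gives $\mathbb P(\langle u,v\rangle\ge s)\le e^{-d_0s^2/2}$ for a fixed unit vector $v$. Hence the event has $\mathbb P_0$-probability at most $5^ne^{-\rho^2d_0/8}$.

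Each noisy measurement multiplies the likelihood ratio $d\mathbb P/d\mathbb P_0$ by a factor whose conditional second moment under $\mathbb P_0$ is $e^{d_0\|\mu\|^2/S^2}$. The ratio therefore has second moment at most $e^{9rd_0/S^2}\le e^{\rho^2d_0/16}$. The Cauchy–Schwarz inequality gives the claim. ∎

### 4.2 Convergence analysis of UAdam with Markovian data

**Theorem 4.1.** Let Assumptions 2.1–2.3 and 3.1 hold with $\bar L<\infty$. Choose

$$1-\beta=\frac{\delta^2}{C_1\tau\sigma^2},\qquad\Lambda=\frac L{1-\beta}+\sqrt{C_1}\,\tau\bar L,\qquad\eta_u=\frac1{4\Lambda}.$$

Then, for every $\beta_2\in[0,1)$, plain UAdam satisfies (4) with

$$T=\Big\lceil\frac{224\kappa\Lambda\Delta}{\varepsilon^2}\Big\rceil\le C\tau\Big(\frac{\kappa^2\Delta L\sigma^2}{\varepsilon^4}+\frac{\kappa\Delta\bar L}{\varepsilon^2}\Big).$$

*Proof.* We have $(1-\beta)\tau\le1$. Also $T\ge\tau$, because $\Lambda\ge\tau L$ and $\varepsilon^2\le\Delta L$. Lemma 4.2 gives the first hypothesis of Lemma 4.1, and $\|e_t\|\le\sigma$ gives the second. ∎

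**Theorem 4.2.** Let Assumptions 2.1–2.3 and 3.1 hold, and fix any $\beta\in[0,1)$. Run Algorithm 1 with the batch sizes of Lemma 4.3 and

$$\eta_u=\frac{1-\beta}{4L},\qquad T=\Big\lceil\frac{224\kappa\Delta L}{(1-\beta)\varepsilon^2}\Big\rceil.$$

Then (4) holds for every $\beta_2\in[0,1)$, and the algorithm reads at most $C\kappa^2N_K^\star/(1-\beta)$ samples.

*Proof.* Lemmas 4.3 and 4.1 with $\Lambda=L/(1-\beta)$ give (4).

Level $J$ occurs at most $1+T/2^J\le1+2T/q$ times, and a level $j<J$ occurs at most $T/2^j$ times. If $J\ge1$, then $\bar L/L=\sigma/(q\varepsilon)$ and $2^J\le q$. The levels below $J$ therefore use at most

$$\sum_{j<J}\frac{2TB_j}{2^j}\le CT\Big(\mathbf 1_{\{K=1\}}\frac{\sigma^2}{\delta^2}+\tau\frac{\bar L^2}{L^2}2^J\Big)\le C\kappa T\frac{\sigma^2}{\varepsilon^2}\Big(\mathbf 1_{\{K=1\}}+\frac\tau q\Big)$$

samples. Add $(1+2T/q)B_J$ and substitute $T$. ∎

### 4.3 The exact complexity

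**Theorem 4.3.** For all $K\ge1$, $\tau\ge1$ and $L\le\bar L\le\infty$,

$$cN_K^\star\le N_K\le CN_K^\star,$$

with $N_K^\star$ as in (1). The lower bound remains valid if each query also returns $f(x)$ and $F(x,\xi_t)$.

*Proof.* The upper bound is Theorem 4.2 with $\beta=0$ and a constant learning rate, so that $\kappa=1$. For the lower bound we use one instance for each term of (1). We work first in normalized units, with $x_1=0$.

**Step 1: the instances.** Let $\rho=b_0/2$. Let $S$ be large enough that $r=\lfloor\rho^2S^2/144\rfloor\ge1$. Draw each $u_k$ uniformly from the unit sphere of the range of $R_k$.

- *Instance I, used only for $K=1$.* Take (7) in Layout I and $F(x,z)=f(x)+\langle z,x\rangle$.
- *Instance II.* Take (7) in Layout II and $F(x,z)=f(x)+\sum_k\omega_k\langle R_kz,x\rangle$.
- *Instance III.* On $\mathbb R^{d_0}$ take $M=1$, $R_1=I$, $f(x)=\frac12\|x-u_1\|^2$ and $F(x,z)=f(x)+\langle z,x\rangle$. Conclusions (b) and (c) of Lemma 4.4 clearly hold.

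Let $\pi$ be $\mathcal N(0,(S^2/d_0)I)$, conditioned on $\|z\|\le2S$ in I and III, and on $\max_k\|R_kz\|\le2S$ in II. It has mean zero by symmetry. The noise is bounded by $2C_0S$. The sample losses are $2$-smooth in I and III, and $(2+2C_0S)$-smooth in II by Lemma 4.4(a).

The chain starts from $\pi$. At each step it redraws its state from $\pi$ with probability $p$, and otherwise keeps it. Take $p=1$ in I, and $p=\min\{1,2/\tau\}$ in II and III. Assumption 2.2 holds because $(1-p)^\tau\le e^{-2}$. Call the period from one draw to the next an *epoch*.

Consider an algorithm that reads $N\le Mr/(4p)$ samples. We show that, for large $d_0$,

$$\mathbb P\big(\|\nabla f(\hat x)\|\ge\gamma/2\big)\ge1/2.\tag{9}$$

Count $\hat x$ as a last query, so that there are at most $n=KN+1$ queries. Below, $o(1)$ refers to $d_0\to\infty$ and is uniform over algorithms. Dropping the conditioning in $\pi$ changes the law of the $N$ samples by $o(1)$ in total variation. We may therefore treat the draws as Gaussian.

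**Step 2: an idealized run.** Let $f^{(k)}$ and $F^{(k)}$ keep only the summands of index at most $k$. In Instance I, $F^{(k)}$ keeps the term $\langle z,x\rangle$. In Instance III nothing is removed. Say that $x$ *finds* $u_k$ if $|y_k|>\rho\|R_kx\|$.

The idealized run starts in stage $1$. If a query submitted in stage $k$ finds $u_k$, then stage $k$ is completed and stage $k+1$ begins. The query is then answered using $f^{(j)}$ and $F^{(j)}$, where $j$ is the current stage. The run halts if stage $M$ is completed.

Let $\mathcal G$ be the event that every query submitted in a stage $k$ satisfies

$$|y_j|\le\tfrac b2\|R_jx\|\quad\text{for all }j>k.$$

Given $u_1,\dots,u_{j-1}$, the queries submitted in stages below $j$ are independent of $u_j$. By the cap bound, $\mathbb P(\mathcal G^c)\le2nMe^{-d_0b^2/8}=o(1)$.

On $\mathcal G$, the idealized answers equal the true ones. Indeed, a query submitted in stage $k$ has $a_j\le0$ for all $j>k$. So $\psi(a_j)$ and $\omega_{j+1}$ vanish, together with their gradients, for all $j>k$. It remains to check that $\omega_{k+1}=0$ unless the query finds $u_k$. Suppose that $\omega_{k+1}\ne0$.

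- In Layout I, $y_k>1/2>\|Q_{k+1}x\|$, so $y_k>\|R_kx\|/\sqrt2$.
- In Layout II, $a_k>0$, so $y_k>\frac{b_0}{1+b_0}\|R_kx\|$.

In either case the query finds $u_k$.

**Step 3: every stage is long.** Fix $k$. Give an observer $u_1,\dots,u_{k-1}$, the algorithm's randomness, the redraw times, and the run up to the start of stage $k$. In Instance II, also give it the first $k-1$ blocks of all samples. Given this information, $u_k$ is uniform on its sphere.

The observer simulates stage $k$. For each query $x$, including the one that opened the stage, it measures $y_k=\langle u_k,R_kx\rangle$ exactly and stops if $x$ finds $u_k$. Otherwise it produces the answer as follows.

- In Instance I it makes a noisy measurement with $\mu=\nabla f^{(k)}(x)-\nabla f^{(k-1)}(x)$, and adds the known vector $\nabla f^{(k-1)}(x)$. We have $\|\mu\|\le1+2b+\gamma C_0\le3$. The noise is fresh because $K=1$ and $p=1$.
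- In Instance II it measures $R_kz-\gamma u_k$ once per epoch. The noise is fresh because earlier stages never use block $k$ of a sample. Since $a_k\le0$, this measurement determines the value and gradient of $F^{(k)}$ at every such query in the epoch.
- In Instance III it measures $z-u_1$ once per epoch, which determines $F(\cdot,z)$.

In all three instances, $f^{(k)}(x)$ is determined by $y_k$ and known quantities. In Instance I the same is true of $f^{(k)}(sx)$ for all $s>0$, and hence of $\langle\nabla f^{(k)}(x),x\rangle$. So the observer also knows $F^{(k)}(x,z)=f^{(k)}(x)+\langle g-\nabla f^{(k)}(x),x\rangle$, where $g$ is the returned gradient.

Stop the observer before its $(r+1)$-st noisy measurement. By Lemma 4.5, the probability that stage $k$ is completed after answering queries in at most $r$ epochs is $o(1)$.

Consecutive stages share at most one epoch. So, outside an event of probability $o(1)$, completing all $M$ stages requires at least $Mr$ redraws. By Markov's inequality, that many redraws occur with probability at most $Np/(Mr)\le1/4$.

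Thus, with probability at least $3/4-o(1)$, the event $\mathcal G$ holds and stage $M$ is not completed. The true and idealized runs then agree, and $\hat x$ does not find $u_M$. Every point with $\|R_Mx-u_M\|<1/4$ finds $u_M$, so Lemma 4.4(c) gives (9). By averaging, (9) holds for some fixed choice of the $u_k$.

**Step 4: scaling.** Replace $F(x,z)$ by $(G^2/L')F(L'x/G,z)$, where

$$G=\frac{8\varepsilon}\gamma,\qquad S=\frac\sigma{2C_0G}.$$

The noise is now bounded by $\sigma$, and (9) gives $\mathbb E\|\nabla f(\hat x)\|\ge2\varepsilon$. For small $c_0$, we have $r\ge1$ and $r\asymp\sigma^2/\varepsilon^2$.

Take $L'=L/2$ in I and III. In II take

$$L'=\min\Big\{\frac L2,\frac{\bar L}{2+2C_0S}\Big\}\asymp\frac Lq.$$

Take $M=\lfloor\Delta L'/G^2\rfloor$ in I and II. For small $c_0$ we have $\Delta L/(2G^2)\ge1$, so Instances I and III satisfy all the assumptions. Instance II does so whenever $M\ge1$.

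In the three instances, the bound $N_K>Mr/(4p)$ has order

$$\frac{\Delta L\sigma^2}{\varepsilon^4},\qquad\frac{\tau\Delta L\sigma^2}{q\varepsilon^4},\qquad\frac{\tau\sigma^2}{\varepsilon^2},$$

respectively. If $M=0$ in II, the second quantity is at most a constant times the third. Taking the largest applicable bound proves the theorem. ∎

**Corollary 4.1.** For independent samples, with $L$-smooth sample losses and noise bounded by $\sigma$,

$$N_1\asymp\frac{\Delta L\sigma^2}{\varepsilon^4},\qquad N_K\asymp\frac{\Delta L\sigma}{\varepsilon^3}+\frac{\sigma^2}{\varepsilon^2}\quad(K\ge2).$$

Unmodified Adam and NAdam with $\nu\ge\sigma$, tuned as in Theorem 4.1, attain $N_1$ up to an absolute constant for every $\beta_2$.

*Proof.* For $\tau=1$ all three instances have $p=1$, so their samples are independent. Apply Theorems 4.3 and 4.1 with $\bar L=L$ and $\kappa\le\sqrt2$. ∎

**Remark 4.1.** Smooth sample losses are in particular mean-squared smooth. Corollary 4.1 therefore settles the questions in [4] on a single query and on almost sure smoothness. The proof also gives the bound on $N_1$ for untruncated additive isotropic Gaussian noise of total variance at most $\sigma^2$.

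**Remark 4.2.** By (1), dependence costs a one-query algorithm only a constant factor exactly when $\tau=O(\min\{q,\Delta L/\varepsilon^2\})$. For fixed finite $\bar L$, this allows $\tau$ to grow like $1/\varepsilon$. When $L\sigma/\varepsilon\le\bar L\le L\sigma^2/\varepsilon^2$, every algorithm pays the full factor $\tau$, and unmodified Adam with $\nu\ge\sigma$ is optimal for every mixing time.

## 5. Conclusion

Formula (1) gives the sample complexity of smooth non-convex optimization with Markovian data, jointly in the accuracy, noise level, mixing time, both smoothness constants and the number of gradients per sample. With smooth sample losses and one gradient per sample, tuned Adam is optimal for independent data. It still converges for dependent data, and anchoring removes the mixing time from its leading term.

The upper bounds assume bounded noise and known problem parameters, and their constants for Adam grow with $\sigma/\nu$. The lower bound needs high dimension. The complexity in a fixed dimension is not determined here.

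## Appendix A. Unmodified Adam pays for the mixing time

**Proposition A.1.** Fix $\Delta$, $L=\bar L$, $\sigma$, $\tau$ and $A\ge1$, and let $\varepsilon$ be small enough in terms of these. Consider plain UAdam with Adam's learning rate, any $\eta,\nu,\beta_2,\lambda$, and

$$(1-\beta)^{-1}\le A\tau\sigma^2/\varepsilon^2.$$

If it satisfies (4) on all problems obeying Assumptions 2.1–2.3, then $T\ge c_A\tau\Delta L\sigma^2/\varepsilon^4$, where $c_A>0$ depends only on $A$.

This range includes every fixed $\beta$ and, for fixed $\kappa$, the choice in Theorem 4.1.

*Proof.* By Theorem 4.3, $T\ge c\Delta L\sigma^2/\varepsilon^4$.

Take $d=1$, $x_1=0$ and $F(x,z)=f(x)+zx$, with $|f'|\le100\varepsilon$. Let the stationary chain redraw a uniform element of $\{\pm\sigma\}$ with probability $p=\min\{1,2/\tau\}$. Then $\mathbb E(\sum_sc_s\xi_s)^2\le2\tau\sigma^2\sum_sc_s^2$ for deterministic $c_s$. Since $|g_t|=\sigma+O(\varepsilon)$,

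$$\eta_t=\alpha_t\big(1+O(\varepsilon/\sigma)\big),\qquad\alpha_t=\frac\eta{\sigma\sqrt{1-\beta_2^t}+\nu}.$$

The sequence $\alpha_t$ is nonincreasing. With $\alpha=\alpha_T$, we have $\alpha_t\le\alpha\sqrt{T/t}$ for $t\le T$. Write $\bar m_t=\sum_{s\le t}k_{t-s}g_s$. The weights satisfy $0\le k_i\le2(1-\beta)$, $\sum_ik_i=1$ and $\sum_{i<n}k_i\asymp\min\{1,n(1-\beta)\}$.

*The step cannot be too small.* Let $f'=-2\varepsilon$ up to the point $\Delta/(4\varepsilon)$, after which $f'$ rises to zero with slope $L$ and stays there. The estimates above give, for $t\le T$,

$$\mathbb E|x_t|\le C\alpha\big(\varepsilon T+\sigma\sqrt{\tau T\log(eT)}\big)\le C'\alpha\varepsilon T,$$

where the last step uses the lower bound on $T$ and small $\varepsilon$. By (4), some iterate exceeds $\Delta/(4\varepsilon)$ with probability at least $1/2$. Hence

$$T\ge\frac{c\Delta}{\alpha\varepsilon^2}.\tag{10}$$

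*The step cannot be too large.* Now let $f'(x)$ be $Lx$ clipped to $[-100\varepsilon,100\varepsilon]$. Put $W=\lceil c_1\tau\sigma^2/\varepsilon^2\rceil$ for a small absolute constant $c_1$, so that $W=o(T)$ as $\varepsilon\to0$. Fix $t\in[T/2,T-W]$. With sums over $s\in[t,t+W)$, define

$$\phi_s=\sum_{i=s}^{t+W-1}\alpha_ik_{i-s},\qquad\Gamma=\sum_s\phi_s\asymp\alpha W\min\{1,W(1-\beta)\}.$$

The second half of the window carries a constant fraction of $\Gamma$. For some $X$ determined by the samples before time $t$,

$$x_{t+W}=X-\sum_s\phi_s\xi_s+O(\varepsilon\Gamma)+O\Big(\frac{\varepsilon\alpha}\sigma\sum_s|\bar m_s|\Big).\tag{11}$$

If $W(1-\beta)\ge1$, the last term is $O(\varepsilon\Gamma)$, because $|\bar m_s|\le2\sigma$. Otherwise $\mathbb E|\bar m_s|\le C\varepsilon/\sqrt{c_1}$ and $\Gamma\ge c\,c_1\alpha W/A$, so the last term has mean absolute value $o(\varepsilon\Gamma)$. In both cases, with probability at least $0.99$, the two error terms total at most $C\varepsilon\Gamma$, with $C$ independent of $c_1$ and $A$.

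With probability at least $0.9$, the window has a redraw in its first half and at most $40W/\tau$ redraws in all. Condition on such redraw times and on the past. The new signs contribute to (11) a Rademacher sum whose standard deviation is at least

$$c\sigma\Gamma\sqrt{\tau/W}\ge c'\varepsilon\Gamma/\sqrt{c_1}.$$

By symmetry and the Paley–Zygmund inequality, this sum exceeds half its standard deviation, in either prescribed direction, with probability at least $3/32$. For small $c_1$ it follows that $\mathbb P(|x_{t+W}|\ge\varepsilon\Gamma)\ge0.07$.

If $\Gamma\ge100/L$ for all these $t$, then $\mathbb E|f'(x_{t+W})|\ge7\varepsilon$ for all of them, which contradicts (4). So $\Gamma<100/L$ for some $t$. This gives $\alpha\le C_A\varepsilon^2/(L\tau\sigma^2)$, and substituting in (10) proves the claim. ∎

## References

[1] D. Kingma and J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

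[2] T. Dozat. Incorporating Nesterov momentum into Adam. ICLR Workshop, 2016.

[3] Y. Jiang, J. Liu, D. Xu and D. P. Mandic. UAdam: Unified Adam-type algorithmic framework for non-convex stochastic optimization. arXiv preprint, 2023.

[4] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199, 2023.

[5] S. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[6] Y. Zhang, B. Li, C. Chen, Z.-Q. Luo and R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.

[7] Z. Guo, Y. Xu, W. Yin, R. Jin and T. Yang. A novel convergence analysis for algorithms of the Adam family. OPT Workshop, 2021.

[8] H. Li, A. Rakhlin and A. Jadbabaie. Convergence of Adam under relaxed assumptions. NeurIPS, 2023.

[9] B. Wang, J. Fu, H. Zhang, N. Zheng and W. Chen. Closing the gap between the upper bound and lower bound of Adam's iteration complexity. NeurIPS, 2023.

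[10] H. Xiong, T. Xu, Y. Liang and W. Zhang. Non-asymptotic convergence of Adam-type reinforcement learning algorithms under Markovian sampling. AAAI, 2021.

[11] S. Surendran, A. Godichon-Baggioni, A. Fermanian and S. Le Corff. Non-asymptotic analysis of biased adaptive stochastic approximation. NeurIPS, 2024.

[12] S. An and X. Huo. Adaptive optimizers can get a policy ranking wrong: Momentum, dependent data, and a two-run remedy. arXiv:2611.01216, 2026.

[13] R. Dorfman and K. Levy. Adapting to mixing time in stochastic optimization with Markovian data. ICML, 2022.

[14] M. Even. Stochastic gradient descent under Markovian sampling schemes. ICML, 2023.

[15] A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov and E. Moulines. First order methods with Markovian noise: From acceleration to variational inequalities. NeurIPS, 2023.

[16] J. Duchi, A. Agarwal, M. Johansson and M. Jordan. Ergodic mirror descent. *SIAM Journal on Optimization* 22, 2012.

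[17] B. Prokhorov, S. Chebykin, A. Gasnikov and A. Beznosikov. Gradient-free approaches is a key to an efficient interaction with Markovian stochasticity. Preprint, 2026.

[18] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming* 184, 2020.

[19] C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[20] D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[21] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[22] J. Jin. A tight lower bound for smooth nonconvex stochastic optimization with bounded gradient noise. Preprint, 2026.

[23] H. Asi, V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.

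[24] A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
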